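# Error Bounds for Nonmonotone Complementarity Problems with a Random Constant Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study complementarity problems for $F(x)+q$, where $F$ need not be monotone and $q$ is uniformly distributed in a cube of side $2\sigma$. Suppose that $F$ is Lipschitz continuous with constant $L$, and that each regularization $F+E$ by a diagonal matrix $E\ge cI$, $c>0$, has an inverse with Lipschitz constant $M/c$. Then, with probability at least $1-\delta$, the natural residual of the problem on the box $[0,D]^n$ is equivalent to the distance to the solution. The constant is linear in $(1+L)D/(\sigma\delta)$ and quasi-polynomial in $n$ and $M$. This covers $F=I-G$ with $G$ nonexpansive in the maximum norm. For $P_*(\tau)$ functions the quasi-polynomial factor improves to $9(1+4\tau)n(1+\ln n)$, whereas for general Lipschitz $P$-functions the constant can be exponential in $n$. Without Lipschitz continuity, we obtain a global Hölder error bound on the orthant for every continuous $P_*(\tau)$ function and almost every feasible $q$.

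## 1 Introduction

Given a continuous $F:\mathbb R^n\to\mathbb R^n$ and $q\in\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for an $x$ with

$$x\ge0,\qquad w:=F(x)+q\ge0,\qquad xw=0. \tag{1}$$

Its version on the box $K=[0,D]^n$, with $\Pi$ the projection onto $K$, is

$$x=\Pi(x-w). \tag{2}$$

Any solution of (1) that lies in $K$ solves (2). We use the residuals

$$r(x):=\|x-(x-w)_+\|,\qquad r_K(x):=\|x-\Pi(x-w)\|,$$

$$t(x):=\Big\|\Big((-x)_+,\ (-w)_+,\ \sum_i(x_iw_i)_+\Big)\Big\|.$$

Mangasarian and Ren [10] proved that, for strongly monotone Lipschitz $F$, the residual $r$ is *distance-equivalent*: it lies between two positive multiples of the distance to the solution. Extending [11], they also gave a global bound that needs no Lipschitz continuity and implies that $t+t^{1/2}$ is an error bound. They asked whether error bounds survive under monotonicity alone, and how little has to be assumed for a residual to be an error bound.

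For a prescribed $q$, monotonicity is not enough. If $n=1$, $q=0$ and $F(x)=(x-1)\exp(-(x-1)^{-2})$, no power of $r$ or $t$ bounds the error near $x=1$. Accordingly, later results keep a strong hypothesis such as the uniform $P$-property [4], or assume analytic or polynomial data and obtain Hölder bounds [9, 14].

Another approach is to give up a small set of data. For monotone problems, Mignot's differentiability theorem [12] yields local Lipschitz stability for almost every $q$ at which the problem is solvable. Alberti and Ambrosio [1] bound the variation of monotone maps, and Carlier, Delalande and Mérigot [3] bound the set on which a convex function is nearly singular. Closest to our results, Anagnostides and Sandholm [2] obtain a polynomial error bound constant for matrix games with randomly perturbed payoffs, in the sense of smoothed analysis [15]. All of these works concern monotone maps.

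Our purpose is to find what can replace monotonicity. It turns out to be enough that the *regularized* problems obey an estimate of order $1/c$, as strongly monotone problems with modulus $c$ do. We call such functions uniformly $P_0$.

In Section 2 we define this class and reduce error bounds for Lipschitz $F$ to a condition number $\kappa$ of problem (2). In Section 3 we prove, for $q$ uniform in a cube of side $2\sigma$, that

$$\operatorname{Prob}(\kappa>\alpha)\le C\,\frac{D}{\sigma\alpha},$$

where $C$ is quasi-polynomial in $n$ and in the constant of the class. In Section 4 we obtain a polynomial $C$ for $P_*(\tau)$ functions, the nonlinear counterparts of sufficient matrices [7, 16, 17]. For these functions and almost every feasible $q$, we also recover global bounds on the orthant of both kinds considered in [10]. Section 5 shows what fails for general $P$-functions.

Our notation is as follows. The norm $\|\cdot\|$ is Euclidean, or the associated operator norm, and $B$ is the closed unit ball. The scalar product is $xy$, and $x_+$ is the componentwise positive part. The normal cone to $K$ at $x$ is $N_K(x)$. Cubes are closed and parallel to the axes. Throughout, $F$ is continuous on $\mathbb R^n$.

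We use Rademacher's theorem and the area formula [6], Kirszbraun's extension theorem, and two classical facts in one variable.

- **Markov's inequality.** A real polynomial $p$ of degree at most $n$ satisfies $\max_{[0,\Lambda]}|p'|\le(2n^2/\Lambda)\max_{[0,\Lambda]}|p|$.
- **Riesz's lemma.** Let $\varphi$ be continuous and nondecreasing on $\mathbb R$ with total increase at most $b$, and let $a>0$. The set of $\xi$ such that $\varphi(\xi+\rho)-\varphi(\xi)>a\rho$ for some $\rho>0$ has measure at most $b/a$.

## 2 The Error Bound r(x)

We first define two classes of functions.

**Definition 2.1** Let $M\ge1$ and $\tau\ge0$.

1. $F$ is **uniformly $P_0$ with constant $M$** if
$$c\|x-y\|\le M\|F(x)-F(y)+E(x-y)\| \tag{3}$$
for all $x,y$, all $c>0$ and all diagonal $E$ with diagonal entries at least $c$.
2. $F$ is a **$P_*(\tau)$ function** if, with $\psi(a):=a+4\tau a_+$,
$$\sum_i\psi\big((x_i-y_i)(F_i(x)-F_i(y))\big)\ge0\qquad\text{for all }x,y. \tag{4}$$

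The first name reflects the fact that a matrix is $P_0$ exactly when its sum with every positive diagonal matrix is nonsingular. Monotone functions satisfy (3) with $M=1$ and (4) with $\tau=0$. Note that $\psi$ is increasing and positively homogeneous.

**Proposition 2.1** *(a) A $P_*(\tau)$ function is uniformly $P_0$ with constant $1+\sqrt\tau$.*

*(b) Let $\|\cdot\|_\circ$ be a monotonic norm in which the coordinate vectors have norm one. If $G$ is nonexpansive in this norm, then $F=I-G$ is uniformly $P_0$ with constant $n$.*

**Proof.** Put $u=c(x-y)$ and $d=F(x)-F(y)+E(x-y)$.

(a) We have $c(x_i-y_i)(F_i(x)-F_i(y))\le u_i(d_i-u_i)\le d_i^2/4$. Hence

$$0\le\sum_i\psi(u_i(d_i-u_i))\le\|u\|\|d\|-\|u\|^2+\tau\|d\|^2,$$

which gives $\|u\|\le(1+\sqrt\tau)\|d\|$.

(b) We have $\|d\|_\circ\ge\|(I+E)(x-y)\|_\circ-\|x-y\|_\circ\ge\|u\|_\circ$. Since $\|\cdot\|_\infty\le\|\cdot\|_\circ\le\|\cdot\|_1$, it follows that $\|u\|\le n\|d\|$. **Q.E.D.**

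**Definition 2.2** Let

$$\Gamma:=\{(x,v):x\in K,\ v-F(x)\in N_K(x)\}.$$

The **condition number** at $v$ is

$$\kappa(v):=\sup\Big\{\frac{\|x'-x\|}{\|v'-v\|}:(x,v),(x',v')\in\Gamma,\ x'\ne x\Big\}\in[0,\infty].$$

The set $\Gamma$ is closed, and $x$ solves (2) exactly when $(x,-q)\in\Gamma$. Each set $\{\kappa>\alpha\}$ is the projection of a relatively open subset of $\Gamma\times\Gamma$, and is therefore measurable.

**Theorem 2.1** *Let $F$ be Lipschitz continuous with constant $L$, and let $\kappa(-q)\le\alpha<\infty$. Then (2) has a unique solution $\bar x$, and for all $x\in\mathbb R^n$*

$$\frac{r_K(x)}{2+L}\le\|x-\bar x\|\le\big(1+\alpha(1+L)\big)\,r_K(x). \tag{5}$$

*If $\bar x$ solves (1), then (5) also holds with $r$ in place of $r_K$ whenever $(x-w)_+\in K$.*

**Proof.** A solution exists by Brouwer's theorem, and it is unique because $\kappa(-q)$ is finite. Both residuals are Lipschitz with constant $2+L$, which gives the lower bounds, as in [10, Theorem 2.1].

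Let $y=\Pi(x-w)$ and $v'=-q+(x-y)+F(y)-F(x)$. Then $(y,v')\in\Gamma$, so

$$\|y-\bar x\|\le\alpha\|v'+q\|\le\alpha(1+L)r_K(x).$$

Adding $\|x-y\|=r_K(x)$ gives the upper bound. If $(x-w)_+\in K$, then $r(x)=r_K(x)$. **Q.E.D.**

It remains to estimate $\kappa$, and for this Lipschitz continuity plays no role. The starting point is that Minty's parametrization [13] survives under (3).

**Lemma 2.1** *Let $F$ be uniformly $P_0$ with constant $M$, and put $m=1+M$. For each $\lambda>0$, the map $(x,v)\mapsto z=v+\lambda x$ is a bijection from $\Gamma$ onto $\mathbb R^n$. Any two points of $\Gamma$ satisfy*

$$\lambda\|x-x'\|\le m\|z-z'\|,\qquad\|v-v'\|\le m\|z-z'\|. \tag{6}$$

**Proof.** For given $z$, a fixed point $x$ of $x\mapsto\Pi(x-F(x)-\lambda x+z)$ satisfies $(x,z-\lambda x)\in\Gamma$. So the map is onto.

Let $b=(v-F(x))-(v'-F(x'))$. Since $K$ is a box, $b_i(x_i-x_i')\ge0$ for all $i$. Thus for $\varepsilon>0$ and $x^\varepsilon=x+\varepsilon b$ we can write $b=E_0(x^\varepsilon-x')$ with $E_0$ diagonal and nonnegative. By (3) with $E=\lambda I+E_0$,

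$$\lambda\|x^\varepsilon-x'\|\le M\|F(x^\varepsilon)-F(x')+b+\lambda(x^\varepsilon-x')\|.$$

Letting $\varepsilon\to0$ gives $\lambda\|x-x'\|\le M\|z-z'\|$. The second inequality follows by the triangle inequality, and (6) implies injectivity. **Q.E.D.**

We write $(X_\lambda(z),V_\lambda(z))$ for the point of $\Gamma$ that corresponds to $z$.

## 3 The Error Bound Constant for Uniformly P₀ Functions

The following theorem is our main result.

**Theorem 3.1** *Let $F$ be uniformly $P_0$ with constant $M$. Put*

$$m=1+M,\qquad \ell=\big\lceil\log_2\big(n\log_2(2m+1)\big)\big\rceil,\qquad C(n,M)=(90m^2n)^{\ell+7}.$$

*If $v$ is uniformly distributed in a cube $Q$ of side $2\sigma$, then for all $\alpha>0$*

$$\operatorname{Prob}(\kappa(v)>\alpha)\le C(n,M)\,\frac{D}{\sigma\alpha}. \tag{7}$$

Two lemmas will show that $\Gamma$ contains the graph of a Lipschitz function over most of $Q$. This alone does not bound $\kappa$. The rest of $\Gamma$ might have exponentially small volume and still pass close to every $v$, and a direct covering argument loses a factor exponential in $n$. The proof of the theorem avoids this loss by repeated squaring.

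Let $Q_j$ be the cube concentric with $Q$ of side $2\sigma(1+j/n)$, so that $\operatorname{vol}Q_j\le e^j\operatorname{vol}Q$. Put $\Lambda=\sigma/(nD)$.

The first lemma combines a resolvent bound with the fact that the resolvent of an $n\times n$ matrix has degree at most $n$. This device is familiar from the Kreiss matrix theorem [8].

**Lemma 3.1** *Under the assumptions of Theorem 3.1, for $0<\lambda\le\Lambda$,*

$$\int_{Q_3}\|X_\lambda'(z)\|\,dz\le\Theta:=8e^5n^5m\,\frac D\sigma\operatorname{vol}Q.$$

**Proof.** By Lemma 2.1, $z_\lambda(u):=V_1(u)+\lambda X_1(u)$ is a bi-Lipschitz bijection of $\mathbb R^n$ for each $\lambda>0$. Fix a point $u$ at which $X_1$ is differentiable. Put $A=X_1'(u)$ and $J(\lambda)=I-A+\lambda A=z_\lambda'(u)$. Differentiating (6) gives

$$\lambda\|Ay\|\le m\|J(\lambda)y\|,\qquad\|(I-A)y\|\le m\|J(\lambda)y\|$$

for all $y$ and all $\lambda>0$. Hence $J(\lambda)$ is nonsingular. The polynomial $p(\lambda)=\det J(\lambda)$ has degree at most $n$ and $p(1)=1$, so it is positive for $\lambda>0$.

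The matrix $P(\lambda)=p(\lambda)AJ(\lambda)^{-1}$ is a polynomial in $\lambda$ of degree at most $n-1$, and $\lambda\|P(\lambda)\|\le mp(\lambda)$. For unit vectors $a,b$, the polynomial $\lambda\,aP(\lambda)b$ vanishes at zero. Markov's inequality and the mean value theorem therefore give

$$\|P(\lambda)\|\le\frac{2n^2m}{\Lambda}\max_{[0,\Lambda]}p\qquad(0<\lambda\le\Lambda).$$

Apply Markov's inequality also to $p$, and integrate over a subinterval of length $\Lambda/(2n^2)$ adjoining a maximizer. This gives $\int_0^\Lambda p\ge\Lambda\max p/(4n^2)$. Thus

$$\|P(\lambda)\|\le\frac{8n^4m}{\Lambda^2}\int_0^\Lambda p(\xi)\,d\xi. \tag{8}$$

Let $\Omega=\{u:V_1(u)\in Q_4\}$. For $0<\xi\le\Lambda$ and $x\in K$ we have $\|\xi x\|_\infty\le\sigma/n$, so $Q_3\subset z_\xi(\Omega)\subset Q_5$. Since $X_\lambda\circ z_\lambda=X_1$, changing variables and using (8) yields

$$\int_{Q_3}\|X_\lambda'\|\le\int_\Omega\|P(\lambda)\|\,du\le\frac{8n^4m}{\Lambda^2}\int_0^\Lambda\operatorname{vol}z_\xi(\Omega)\,d\xi\le\frac{8n^4m}{\Lambda}\operatorname{vol}Q_5\le\Theta.$$

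**Q.E.D.**

The next lemma is the classical Lipschitz approximation of functions of bounded variation [6, Section 6.6], arranged so that its constant is polynomial in $n$.

**Lemma 3.2** *Under the assumptions of Theorem 3.1, for each $\varepsilon>0$ there is a $g:\mathbb R^n\to K$ with Lipschitz constant $\varepsilon$ such that*

$$\operatorname{vol}\{v\in Q_2:(g(v),v)\notin\Gamma\}\le\beta\operatorname{vol}Q,\qquad\beta:=10^4n^6m\,\frac{D}{\sigma\varepsilon}. \tag{9}$$

**Proof.** If $\varepsilon<n^{5/2}D/\sigma$, then $\beta>e^2$ and any constant $g$ will do. Assume otherwise. Fix $\lambda\in(0,\Lambda]$, and put $X=X_\lambda$ and $a=\varepsilon/(2n)$.

Call a unit vector $\theta$ *steep* at $v\in Q_2$ if $\|X(v+\rho\theta)-X(v)\|>a\rho$ for some $0<\rho\le\sigma/n$. The segments involved lie in $Q_3$. On almost every line parallel to $\theta$, apply Riesz's lemma to the indefinite integral of $\|X'\|1_{Q_3}$. This shows that the set of $v$ at which $\theta$ is steep has volume at most $\Theta/a$.

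Let $R_\lambda$ be the set of $v\in Q_2$ at which less than a quarter of all directions are steep. Averaging over $\theta$ gives

$$\operatorname{vol}(Q_2\setminus R_\lambda)\le4\Theta/a\le\beta\operatorname{vol}Q,$$

because $64e^5<10^4$.

Take distinct $v,v'\in R_\lambda$ and let $\rho=n\|v-v'\|$. If $\rho>\sigma/n$, then $\|X(v)-X(v')\|\le\sqrt nD\le\varepsilon\|v-v'\|$.

Suppose that $\rho\le\sigma/n$. The intersection of the balls of radius $\rho$ about $v$ and $v'$ contains a ball of radius $\rho(1-1/(2n))$, and so has at least half the volume of either. Some point of it is therefore reached from both $v$ and $v'$ in directions that are not steep. Hence $\|X(v)-X(v')\|\le2a\rho=\varepsilon\|v-v'\|$.

By Kirszbraun's theorem and projection onto $K$, the restriction of $X_\lambda$ to $R_\lambda$ extends to some $g_\lambda:\mathbb R^n\to K$ with Lipschitz constant $\varepsilon$. Choose $\lambda_j\to0$ such that $g_{\lambda_j}$ converges locally uniformly to some $g$. If $v\in R_{\lambda_j}$, then $(g_{\lambda_j}(v),v-\lambda_jg_{\lambda_j}(v))\in\Gamma$. If this holds for infinitely many $j$, then $(g(v),v)\in\Gamma$. Fatou's lemma now gives (9). **Q.E.D.**

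**Proof of Theorem 3.1.** For $k\ge0$ put

$$N_k=2^{2^k-1},\quad\eta_k=(9mn)^{-k},\quad\rho_k=\frac{8(5m)^k}{\alpha},\quad\lambda_k=\frac{9m\rho_k}{\eta_k}=\frac{72m(45m^2n)^k}{\alpha}.$$

Note that $N_{k+1}=2N_k^2$. Take $g$ and $\beta$ from Lemma 3.2 with $\varepsilon=1/(2n\lambda_\ell)$, so that $\beta=2\cdot10^4n^7m\lambda_\ell D/\sigma$. We shall prove

$$\operatorname{Prob}(\kappa(v)>\alpha)\le145(\ell+1)\beta. \tag{10}$$

This implies (7), since $\ell+1\le2^\ell$ and $145\cdot2\cdot10^4\cdot72<90^7$. We may assume that $\beta<1$. Then

$$2\sqrt n\,D\lambda_k\le\sigma/n,\qquad\varepsilon\lambda_k\le1/(2n)\qquad(0\le k\le\ell). \tag{11}$$

Define the *height* of $(x,v)\in\Gamma$ to be $\|x-g(v)\|$. Below, $h$ ranges over the numbers $2^j$, $j\in\mathbb Z$.

*Step 1. Points of positive height occupy little volume.* Let $0\le k\le\ell$ and $\lambda=\lambda_k$. Let $W_k(h)$ be the set of $z\in Q_1$ for which $(X_\lambda(z),V_\lambda(z))$ has height in $[h,5h]$.

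By (11), the map $I+\lambda g$ is a bijection of $\mathbb R^n$ that multiplies volumes by at most $(1+1/(2n))^n<2$. Each $z\in Q_1$ equals $v+\lambda g(v)$ for some $v\in Q_2$. If $(g(v),v)\in\Gamma$, then this is the point corresponding to $z$, and its height is zero. So every $W_k(h)$ lies in the image of the exceptional set in (9). A positive number belongs to $[h,5h]$ for at most three values of $h$. Therefore

$$\sum_h\operatorname{vol}W_k(h)\le6\beta\operatorname{vol}Q. \tag{12}$$

*Step 2. Ill-conditioned points are near points of positive height.* For $0\le k\le\ell$, let $U_k(h)$ be the compact set of $v\in Q$ for which there are $N_k$ points $(x^a,v^a)\in\Gamma$ such that

- $\|v^a-v\|\le\rho_kh$ for each $a$;
- $\|x^a-x^b\|\ge\eta_kh$ for $a\ne b$;
- all their heights lie in $[(1+\eta_k)h,(5-\eta_k)h]$.

Put $U_{\ell+1}(h)=\emptyset$.

Suppose that $v\in Q$, $(g(v),v)\in\Gamma$ and $\kappa(v)>\alpha$. Choose $(x,v),(x',v')\in\Gamma$ with $\|x'-x\|>\alpha\|v'-v\|$. If $x\ne g(v)$, then $(x,v)$ has positive height. If $x=g(v)$, then $(x',v')$ has height greater than $(\alpha-\varepsilon)\|v'-v\|\ge\frac\alpha2\|v'-v\|$.

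In either case some point of $\Gamma$ has height $H>0$ and second component within $2H/\alpha$ of $v$. Choosing $h$ with $2h\le H\le4h$, we find that $v\in U_0(h)$.

*Step 3. Squaring.* We claim that

$$\operatorname{vol}\big(U_k(h)\setminus U_{k+1}(h)\big)\le24\operatorname{vol}W_k(h)\qquad(0\le k\le\ell). \tag{13}$$

Put $\lambda=\lambda_k$ and $\omega=\eta_kh/(9m)$, so that $\lambda\omega=\rho_kh$. Let $Y(z)=X_\lambda(z+2\lambda\omega B)$. Call $z$ *rich* if

$$\operatorname{vol}(Y(z)+\omega B)>12N_k\operatorname{vol}(\omega B).$$

By (6), $Y(z)+\omega B$ lies in a ball of radius $(2m+1)\omega$. Since $(2m+1)^n\le2N_\ell$, no point is rich when $k=\ell$.

If $z$ is rich, take a maximal subset of $Y(z)$ with mutual distances at least $\omega/n=\eta_{k+1}h$. The balls of radius $(1+1/n)\omega$ about its points cover $Y(z)+\omega B$. This subset therefore has more than $12N_k/e>4N_k$ points.

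Now let $v\in U_k(h)$, with points $(x^a,v^a)$ as in Step 2. The balls $x^a+\omega B$ are disjoint. Take $y\in x^a+\omega B$ and put $z=v+\lambda y$. Then

$$\|z-(v^a+\lambda x^a)\|\le2\lambda\omega,$$

so $x^a\in Y(z)$ and $y\in Y(z)+\omega B$. For any $z'\in z+2\lambda\omega B$, (6) shows that $(x',v')=(X_\lambda(z'),V_\lambda(z'))$ satisfies

$$\|x'-x^a\|\le4m\omega,\qquad\|v'-v^a\|\le4m\lambda\omega. \tag{14}$$

In particular, $\|v'-v\|\le\rho_{k+1}h$. The height of $(x',v')$ differs from that of $(x^a,v^a)$ by at most

$$4m\omega(1+\varepsilon\lambda)\le6m\omega=\tfrac23\eta_kh,$$

so it lies in $[(1+\eta_{k+1})h,(5-\eta_{k+1})h]$. Also $\omega\le h\le\sqrt nD$, so $\|y\|_\infty\le2\sqrt nD$, and $z\in Q_1$ by (11). Taking $z'=z$ shows that $z\in W_k(h)$.

Suppose that at least $N_k/2$ of the balls $x^a+\omega B$ contain a $y$ for which $v+\lambda y$ is rich. Then $k<\ell$. Each such ball supplies more than $4N_k$ points $(x',v')$ as above, whose first components are at least $\eta_{k+1}h$ apart. By (14), first components supplied by different balls are at least $\eta_kh-8m\omega=m\omega\ge\eta_{k+1}h$ apart. We obtain at least $2N_k^2=N_{k+1}$ points, and so $v\in U_{k+1}(h)$.

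Consequently, if $v\in U_k(h)\setminus U_{k+1}(h)$, at least $N_k/2$ of the balls consist entirely of points $y$ for which $(v+\lambda y,y)$ belongs to the Borel set

$$\Sigma=\{(z,y):z\in W_k(h),\ z\text{ is not rich},\ y\in Y(z)+\omega B\}.$$

The shear $(v,y)\mapsto(v+\lambda y,y)$ preserves volume in $\mathbb R^{2n}$. Applying Fubini's theorem before and after the shear gives

$$\frac{N_k}2\operatorname{vol}(\omega B)\operatorname{vol}\big(U_k(h)\setminus U_{k+1}(h)\big)\le\operatorname{vol}\Sigma\le12N_k\operatorname{vol}(\omega B)\operatorname{vol}W_k(h).$$

This is (13).

*Step 4. Summation.* Each point of $U_0(h)$ belongs to $U_k(h)\setminus U_{k+1}(h)$ for some $k\le\ell$. By (12) and (13),

$$\sum_h\operatorname{vol}U_0(h)\le144(\ell+1)\beta\operatorname{vol}Q.$$

Step 2 and (9) now give (10). **Q.E.D.**

**Corollary 3.1** *Let $F$ be uniformly $P_0$ with constant $M$ and Lipschitz continuous with constant $L$. Let $q$ be uniform in a cube of side $2\sigma$, and let $0<\delta<1$. With probability at least $1-\delta$, the conclusions of Theorem 2.1 hold with $\alpha=C(n,M)D/(\sigma\delta)$.*

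**Proof.** Apply Theorem 3.1 to $v=-q$. **Q.E.D.**

Such a bound gives a stopping rule that is valid for any algorithm. It also gives convergence rates, as the next corollary illustrates.

**Corollary 3.2** *Let $G$ and $\|\cdot\|_\circ$ be as in Proposition 2.1(b), and let $q$ and $\delta$ be as in Corollary 3.1. Put*

$$T(x)=\Pi(G(x)-q),\qquad\gamma=n\Big(1+(n+2)C(n,n)\frac{D}{\sigma\delta}\Big).$$

*With probability at least $1-\delta$, $T$ has a unique fixed point $\bar x$, and from every starting point the iteration $x^{j+1}=\frac12(x^j+T(x^j))$ at least halves $\|x^j-\bar x\|_\circ$ in every $\lceil21\gamma^2\rceil$ steps.*

**Proof.** For $F=I-G$ we may take $M=n$ and $L=n+1$, and $r_K(x)=\|x-T(x)\|$. On the event of Corollary 3.1, therefore, $\|x-\bar x\|_\circ\le\gamma\|x-T(x)\|_\circ$ for all $x$.

By [5], for a nonexpansive self-map of a convex set of diameter $d$ in any normed space, the fixed point residual after $k$ such steps is at most $2d/\sqrt{\pi k}$. The map $T$ is nonexpansive in $\|\cdot\|_\circ$ and preserves each ball about $\bar x$ in that norm. Hence

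$$\|x^{j+k}-\bar x\|_\circ\le\frac{4\gamma}{\sqrt{\pi k}}\|x^j-\bar x\|_\circ,$$

and $64/\pi<21$. **Q.E.D.**

## 4 The Error Bounds r(x) and t(x) + t(x)^{1/2} for P∗ Functions

For $P_*(\tau)$ functions, ill-conditioning can be detected along coordinate lines, and this leads to a polynomial constant. Put $\mu=1+4\tau$. Since $\psi(a-b)\le\mu a-b$ for $a,b\ge0$, we have the rule

$$\sum_i\psi(p_i)\ge0,\quad p_i\le a_i-b_i,\quad a_i,b_i\ge0\quad\Longrightarrow\quad\sum_ib_i\le\mu\sum_ia_i. \tag{15}$$

**Theorem 4.1** *Let $F$ be a $P_*(\tau)$ function, and let $v$ be uniform in a cube $Q$ of side $2\sigma$. Then for all $\alpha>0$*

$$\operatorname{Prob}(\kappa(v)>\alpha)\le9(1+4\tau)\,n(1+\ln n)\,\frac{D}{\sigma\alpha}. \tag{16}$$

*Thus, if $F$ is also Lipschitz continuous, Corollary 3.1 holds with $9(1+4\tau)n(1+\ln n)$ in place of $C(n,M)$.*

**Proof.** Lemma 2.1 applies, by Proposition 2.1(a). Let $\lambda=1/\alpha$, $S=\lambda X_\lambda$ and $V=V_\lambda=I-S$. Adding normal vectors of $K$ to the values of $F$ cannot decrease any product in (4). Hence

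$$\sum_j\psi\big((S_j(z)-S_j(z'))(V_j(z)-V_j(z'))\big)\ge0\qquad\text{for all }z,z'. \tag{17}$$

*Step 1. $V$ does not increase volume.* Let $A=S'(z)$ at a point of differentiability, and let $E$ be a positive diagonal matrix. If $(I-A+EA)y=0$, then differentiating (17) along $y$ gives $-\sum_jE_{jj}(Ay)_j^2\ge0$. So $Ay=0$, and then $y=0$.

Thus $\det(I-A+EA)$ never vanishes for such $E$. It equals one at $E=I$, so it is positive. It is affine in each $E_{jj}\in(0,\infty)$, and hence nondecreasing in each. Letting $E\to0$ gives $0\le\det(I-A)\le1$. By the area formula, $\operatorname{vol}V(Z)\le\operatorname{vol}Z$ for every measurable $Z$.

*Step 2. Coordinate lines.* Fix $z,z'$, and put $d=z'-z$ and $u=S(z')-S(z)$. Let $e_i$ be a coordinate vector and $\xi\in\mathbb R$. Write $b=S(z+\xi e_i)-S(z')$. The corresponding difference of $V$ is $\xi e_i-d-b$, and $b_j(-d_j-b_j)\le d_j^2/4$ for all $j$.

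If $\xi b_i\le0$, then (17) and (15) give $-\xi b_i\le\mu\|d\|^2/4$. If $\xi b_i>0$, this inequality is trivial. In other words,

$$\xi\big(S_i(z+\xi e_i)-S_i(z)\big)\ge\xi u_i-\frac\mu4\|d\|^2. \tag{18}$$

Taking $z'=z$ shows that $S_i$ is nondecreasing in $z_i$. Define

$$f_i(z)=\sup_{\xi\ne0}\frac{S_i(z+\xi e_i)-S_i(z)}{\xi}\ge0.$$

When $u_i\ne0$, the choice $\xi=\mu\|d\|^2/(2u_i)$ in (18) gives $f_i(z)\ge u_i^2/(\mu\|d\|^2)$. Therefore

$$\|S(z')-S(z)\|^2\le\mu\|z'-z\|^2\sum_if_i(z)\qquad\text{for all }z,z'. \tag{19}$$

If $v\in Q$ and $\kappa(v)>\alpha$, there are $z,z'$ with $V(z)=v$ and $\|u\|>\|V(z')-V(z)\|$. Then $\|d\|<2\|u\|$. By (19), $z$ belongs to

$$Z=\Big\{z\in Q':\sum_if_i(z)>2\theta\Big\},\qquad Q'=Q+[0,\lambda D]^n,\qquad\theta=\frac1{8\mu}.$$

By Step 1, the probability in (16) is at most $\operatorname{vol}Z/\operatorname{vol}Q$.

*Step 3. The volume of $Z$.* The function $S_i$ takes values in $[0,\lambda D]$. Apply Riesz's lemma in both directions on each line parallel to $e_i$. It follows that $f_i>a$ on at most a fraction $\lambda D/(\sigma a)$ of $Q'$.

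Let $\tilde f_i=\min(f_i,\theta)$ where $f_i>\theta/n$, and $\tilde f_i=0$ elsewhere. Then $\sum_i\tilde f_i\ge\theta$ on $Z$. The mean of $\tilde f_i$ over $Q'$ is at most

$$\frac{\lambda D}\sigma\Big(1+\int_{\theta/n}^\theta\frac{da}a\Big)=\frac{\lambda D}\sigma(1+\ln n).$$

Hence $\operatorname{vol}Z\le8\mu n(1+\ln n)(\lambda D/\sigma)\operatorname{vol}Q'$.

We may assume that the right side of (16) is less than one. Then

$$\frac{\operatorname{vol}Q'}{\operatorname{vol}Q}\le\exp\Big(\frac{n\lambda D}{2\sigma}\Big)\le e^{1/18}<\frac98,$$

and (16) follows. **Q.E.D.**

We now remove the box and the Lipschitz assumption. Call $q$ *feasible* if some $x\ge0$ has $F(x)+q\ge0$, and *strictly feasible* if all of these inequalities can be made strict.

**Theorem 4.2** *Let $F$ be a continuous $P_*(\tau)$ function. For almost every feasible $q$, the NCP (1) has a unique solution $\bar x$, and there is a constant $C_0$, depending on $F$ and $q$, such that*

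$$\|x-\bar x\|\le C_0\big(t(x)+t(x)^{1/2}\big)\qquad\text{for all }x\in\mathbb R^n. \tag{20}$$

**Proof.** If $q$ is feasible, then by continuity $q+\rho(1,\dots,1)$ is strictly feasible for every $\rho>0$. The $q$ that are feasible but not strictly feasible thus form a Borel set that meets each line in this direction at most once. This set is null. By Theorem 4.1, outside a further null set, $\kappa(-q)$ is finite for every integer $D\ge1$.

Fix a feasible $q$ outside these sets, and choose $\hat x>0$ with $\hat w=F(\hat x)+q>0$.

Solvability under strict feasibility is known [17], and the argument is short. Let $x$ solve (2) with $D\ge\|\hat x\|$. Then $(x_i-\hat x_i)w_i\le0$, so

$$(x_i-\hat x_i)(w_i-\hat w_i)\le\hat x_i\hat w_i-x_i\hat w_i.$$

By (15), $x\hat w\le\mu\hat x\hat w$. For large $D$, no upper bound is therefore active, and $x$ solves (1). Call this solution $\bar x$.

For arbitrary $x\in\mathbb R^n$,

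$$(x_i-\hat x_i)(w_i-\hat w_i)\le\big[(x_iw_i)_++\hat x_i\hat w_i+2\hat w_i(-x_i)_++\hat x_i(-w_i)_+\big]-\hat w_i|x_i|.$$

By (15), there is a constant $C_1>0$ with

$$\|x\|\le C_1(1+t(x))\qquad\text{for all }x. \tag{21}$$

In particular, $\|\bar x\|\le C_1$.

**Case 1.** Let $t(x)\ge1$. Then $\|x-\bar x\|\le3C_1t(x)$ by (21).

**Case 2.** Let $t(x)<1$, so that $\|x\|\le2C_1$. Fix an integer $D\ge2C_1$. By Lemma 2.1 there is an $(x',v')\in\Gamma$ with $v'+x'=x-q$. The vector

$$w'=F(x')-v'=F(x')+q+x'-x$$

is bounded independently of $x$, and $-w'\in N_K(x')$. Since $x_+\in K$, we have $(x_i'-(x_i)_+)w_i'\le0$. Consequently

$$\begin{aligned}(x_i'-x_i)(F_i(x')-F_i(x))&=(x_i'-x_i)w_i'-x_i'w_i+x_iw_i-(x_i'-x_i)^2\\&\le\big[|w_i'|(-x_i)_++D(-w_i)_++(x_iw_i)_+\big]-(x_i'-x_i)^2.\end{aligned}$$

By (15), $\|x'-x\|^2\le C_2t(x)$ for a constant $C_2$. Moreover,

$$\|x'-\bar x\|\le\kappa(-q)\|v'+q\|=\kappa(-q)\|x-x'\|.$$

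Hence $\|x-\bar x\|\le(1+\kappa(-q))(C_2t(x))^{1/2}$.

This proves (20), which in turn implies uniqueness. **Q.E.D.**

**Corollary 4.1** *If $F$ is a Lipschitz continuous $P_*(\tau)$ function, then for almost every feasible $q$ the residual*

$$r(x)+\min\{t(x),\|x\|\}$$

*is distance-equivalent for the NCP (1) on all of $\mathbb R^n$.*

**Proof.** Take $q$ as in the preceding proof. On the ball $\|x\|\le2C_1$, Theorem 2.1 with a large integer $D$ bounds the distance by a multiple of $r(x)$. Outside this ball, (21) gives $t(x)\ge\|x\|/(2C_1)$, while $\|x-\bar x\|\le2\|x\|$. This proves the upper bound.

For the lower bound, $r(x)\le(2+L)\|x-\bar x\|$. If $\|x-\bar x\|\le1$, then $t(x)$ is at most a multiple of $\|x-\bar x\|$, because $t$ is locally Lipschitz and vanishes at $\bar x$. Otherwise $\|x\|\le(1+\|\bar x\|)\|x-\bar x\|$. **Q.E.D.**

**Remark.** The second term cannot be dropped. For $n=1$, $F=0$ and any $q>0$, the solution is zero and $r(x)=q$ for all $x\ge q$.

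## 5 Limits of the Error Bounds

The factor $nD/(\sigma\alpha)$ in (16) is necessary. Take $F=0$ and $Q=[-\sigma,\sigma]^n$. Replacing $v_i$ by zero allows $x_i$ to move by $D$, so $\kappa(v)\ge D/\min_i|v_i|$. For $\alpha\ge D/\sigma$ this gives

$$\operatorname{Prob}(\kappa(v)>\alpha)\ge1-\Big(1-\frac D{\sigma\alpha}\Big)^n.$$

The next proposition shows that the dependence on $\tau$ is also necessary, and that our hypotheses cannot be replaced by the $P$-property. Recall that $F$ is a $P$-function if $\max_i(x_i-y_i)(F_i(x)-F_i(y))>0$ whenever $x\ne y$.

**Proposition 5.1** *Let $D=1$ and $Q=[1/4,3/4]^n$.*

*(a) For $n=2$ and each $\tau\ge0$, some $P_*(\tau)$ function has $\kappa\ge2\sqrt{1+4\tau}$ throughout $Q$.*

*(b) For each $n$, some $P$-function with Lipschitz constant $3$ has $\kappa\ge2^{n-1}$ throughout $Q$. For every $q\in-Q$, any local error bound by a multiple of $r$ then needs a constant of at least $2^{n-1}$.*

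*(c) For $n=2$, there is a continuous $P$-function such that, for every $q\in-Q$, no positive power of $r$ or $t$ is a local error bound.*

**Proof.** For a continuous $\varphi:\mathbb R\to[0,1/4]$, let

$$F_i(x)=x_i-\varphi(x_{i+1})\quad(i<n),\qquad F_n(x)=x_n.$$

The largest index at which two points differ shows that $F$ is a $P$-function. For $v=-q\in Q$, the solution of (1) is given by $\bar x_n=v_n$ and $\bar x_i=v_i+\varphi(\bar x_{i+1})$, and it lies in $K$.

Let $x(\xi)$ be obtained from the same recursion with $v_n+\xi$ in place of $v_n$. For small $|\xi|$, we have $(x(\xi),v+\xi e_n)\in\Gamma$, and both $r(x(\xi))$ and $t(x(\xi))$ are at most $|\xi|$.

For (a), take a periodic sawtooth $\varphi$ with slopes $\pm2\sqrt\mu$. The first product in (4) is at least $-\mu(x_2-y_2)^2$, and the second equals $(x_2-y_2)^2$. So (4) holds. Also $|x_1(\xi)-\bar x_1|=2\sqrt\mu\,|\xi|$ for small $|\xi|$.

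For (b), take slopes $\pm2$. Then $|x_1(\xi)-\bar x_1|=2^{n-1}|\xi|$ for small $|\xi|$.

For (c), take a continuous $\varphi$ that satisfies no pointwise Hölder condition at any point. Such functions exist by the usual Baire category argument. Then use $|x_1(\xi)-\bar x_1|=|\varphi(v_2+\xi)-\varphi(v_2)|$. **Q.E.D.**

## 6 Conclusions

Once a small set of constant terms is excluded, error bounds do not require monotonicity. For Lipschitz functions on a box, stability of the regularized problems in the sense of (3) makes the natural residual distance-equivalent, with a quasi-polynomial constant. For $P_*(\tau)$ functions the constant is polynomial, and global bounds hold on the orthant for almost every feasible $q$.

Some questions remain. We do not know whether $C(n,M)$ in Theorem 3.1 can be replaced by a polynomial. The correct dependence on $\tau$ in Theorem 4.1 lies between $\sqrt\tau$ and $\tau$. Finally, we have not estimated the constants of the global bounds in Theorem 4.2 and Corollary 4.1.
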